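# Exact Matrix Completion with an Untrusted Server at the Optimal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

In recommendation and mobile sensing, each of $n_2$ nodes holds a few entries of one column of a low-rank matrix and relies on an untrusted server to help fill in the rest. Liu, Li and Wang proposed paying for privacy with samples instead of accuracy. We show that this can be done against the server itself, without cryptography, and we determine the price. For an $n_1\times n_2$ matrix with rank $r$, incoherence $\mu_0$ and integer entries of $B\gtrsim\log n_1$ bits, $\Theta(\mu_0^2r^2n_1B/\epsilon^2)$ nodes are necessary and sufficient for exact recovery with privacy $\epsilon\le1$. First, we give a polynomial-time scheme in which each node uploads one locally private bit. On real matrices its error is exponentially small in the number of nodes, whatever the condition number. Second, we prove a matching lower bound for protocols with any number of rounds, even under the weaker subspace-aware $(\epsilon,\delta)$-privacy. It rests on a general information inequality that compares the population with a few ghost samples.

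## 1 Introduction

Low-rank matrix completion recovers a matrix from a random subset of its entries. Without privacy its cost is well understood: for $n_1\le n_2$, order $\mu_0rn_2\log n_2$ entries are necessary and sufficient for exact recovery [2, 3, 4].

When each column belongs to a person, the usual remedy for leakage is to add noise. Private Frank–Wolfe [5] and private alternating least squares [6] assume a trusted server, and their error bounds decrease polynomially in the number of nodes. A trusted server can also release the exact span of fully observed columns when $\delta>0$ [7]. For an untrusted server, earlier works learn item clusters from binary ratings [8] or compute low-rank factorizations with additive error [9].

Liu, Li and Wang [1] set a more ambitious goal: an untrusted server, differential privacy and exact recovery together, with only the sample size increasing. They also introduced *subspace-aware* privacy, which protects each node's coefficients but not the shared column space. Their masking scheme, however, does not hide a column from the server (Remark 1). This leaves open whether the goal is attainable, and at what price.

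In this paper we answer both questions. As in [1], the positions of the observed entries are public and their values are private. The number of nodes needed for exact recovery is

$$n_2=\Theta\!\left(\frac{\mu_0^2\,r^2\,n_1\,B}{\epsilon^2}\right),$$

with absolute constants on both sides (Corollaries 1 and 2).

- First, we construct a scheme that recovers every column to relative error $\exp(-\Omega(\epsilon^2n_2/\mu_0^2r^2n_1))$, once this exponent exceeds a logarithm. Each node needs only $O(\mu_0r\log n_2+\log^2n_2)$ entries. No initialization, spectral gap or distributional assumption on the columns is used.
- Then, we show that no protocol has a better exponent, even if each node observes half of its column. Counting bits gives only $rn_1B/\epsilon^2$ nodes. We prove that every bit of precision costs a further factor $\mu_0^2r$.
- Finally, we show that the scheme tolerates small noise, and can also hide the observed positions if more nodes are available.

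To our knowledge, neither the exponential rate nor the matching lower bound was known. The scheme builds on recursive private preconditioning [10], the half-space randomizer of [11], and the stagewise treatment of singular values in [12]. The new step is an invariant that lets preconditioning work with missing entries. The lower bound starts from the standard factorization of transcripts, which also underlies the single-scale bounds of [13, 14]. Ghost samples are borrowed from empirical process theory. Bounds that multiply dimension by a function of precision are known for memory-limited regression [15, 16], which is a different constraint.

## 2 Private Matrix Completion Problem

### 2.1 Notations and Preliminaries

We write $|x|$ for the Euclidean norm, $\|X\|$ for the spectral norm, $X_j$ for the $j$-th column and $\mathcal S(X)$ for the column space. The projection $\mathcal P_S$ keeps the coordinates in $S$. A set $S\sim\mathrm{Ber}(p)$ contains each element independently with probability $p$. Constants in $O(\cdot)$ are absolute. Throughout, $2\le n_1\le n_2$, $\mu_0\ge1$ and $0<\epsilon\le1$.

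**Definition 1 (Incoherent matrices).** The class $\mathcal M$ consists of the $n_1\times n_2$ matrices of rank at most $r$ whose compact SVD $U\Sigma V^\top$ satisfies

$$\max_i|U^\top e_i|^2\le\mu_0r/n_1,\qquad \max_j|V^\top e_j|^2\le\mu_0r/n_2 .$$

The class $\mathcal M_B\subset\mathcal M$ consists of those with integer entries in $[-2^B,2^B]$.

### 2.2 Problem Formulation

Let $\Omega\sim\mathrm{Ber}(p)$ be the observed positions, and let $\Omega_j\subseteq[n_1]$ be those in column $j$. Node $j$ holds $\mathcal P_{\Omega_j}M_j$. In a *protocol*, the nodes and the server use independent coins and exchange finitely many messages, all visible to the server. A node may speak many times. The *transcript* $\Pi$ consists of $\Omega$, the server's coins and all messages.

At the end, node $j$ computes an estimate $\widehat M_j$ locally from $\Pi$, its data and its coins. Recovery is *exact* if $\widehat M_j=M_j$ for all $j$.

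### 2.3 Notions of Privacy

For each fixed $\Omega$ and every event $\mathcal E$, consider the requirement

$$\mathbb P_M[\Pi\in\mathcal E]\le e^\epsilon\,\mathbb P_{M'}[\Pi\in\mathcal E]+\delta. \tag{1}$$

**Definition 2 (Local privacy [11]).** A protocol is *$\epsilon$-locally private* if (1) holds with $\delta=0$ for all $M,M'$ that differ in one column.

**Definition 3 (Subspace-aware privacy against the server).** A protocol is *subspace-aware $(\epsilon,\delta)$-private* if (1) holds whenever $M,M'$ differ in one column and all their columns lie in a common subspace of dimension at most $r$.

Definition 3 applies the neighboring relation of [1] to the server's view. Definition 2 implies it. Our upper bound uses the stronger notion, and our lower bound uses the weaker one.

**Remark 1.** In [1], node $j$ uploads $\mathcal P_{\Omega_j}(M_j+KR_j)$, where the server draws $K\in\mathbb R^{n_1\times k}$ and $R_j$ is secret. This vector lies in $\mathcal S(\mathcal P_{\Omega_j}K)$ if $M_j=0$. If $|\Omega_j|>k$, $\mathcal P_{\Omega_j}M_j\ne0$ and $K$ has a density, it almost surely does not. So (1) fails for every $\delta<1$, and a later masking round cannot repair this. The definition in [1] constrains only the outputs of the other nodes. See [17] for a related limitation of low-rank masks.

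## 3 A One-Bit Framework for Matrix Completion

### 3.1 Our Idea: Subtracting a Public Subspace and Magnifying the Rest

The noise in a private report scales with the size of the quantity reported. We therefore let each node *subtract* the part of its column that a public matrix already explains. The server publishes a key $K\in\mathbb R^{n_1\times r}$ and a scale $\eta>0$, and node $j$ writes

$$M_j=Kc+\eta w=Fy,\qquad F=[K,\ \eta I],\qquad y=(c,w)\in\mathbb R^{d},\quad d=r+n_1 .$$

We maintain $|y|^2=O(\mu_0r)$ however small $\eta$ becomes. Estimating the second moment of $y$ to a fixed constant accuracy is then enough to halve $\eta$. Each bit of precision thus costs the same number of nodes.

### 3.2 Proposed Scheme

Let $L$ be a known bound on the column norms, and let $\alpha\in(0,1)$ be the target accuracy. Define $q\ge p/4$ by $1-(1-q)^4=p$, and set

$$\nu=\mu_0r+\ln n_2,\qquad T=\Big\lceil\log_2\frac{\sqrt{3\mu_0r}}{\alpha}\Big\rceil,\qquad m=\frac{n_2}{2T},$$

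$$\gamma=\frac1{256},\qquad \rho=5\mu_0r,\qquad R=\frac{\pi\rho}{2\tanh(\epsilon/2)}\le\frac{18\mu_0r}{\epsilon}.$$

The server splits $\Omega_j$ into $\Omega_j^0,\dots,\Omega_j^3$ by sampling four independent $\mathrm{Ber}(q)$ sets conditioned on their union being $\Omega_j$. Unconditionally, all these sets are independent $\mathrm{Ber}(q)$ sets.

For $S\subseteq[n_1]$, let $D_S=\mathrm{diag}(I_r,\ q^{-1}\mathcal P_S)$, so that $\mathbb ED_S=I_d$ when $S\sim\mathrm{Ber}(q)$. Write $D_{j\ell}=D_{\Omega_j^\ell}$. The *lift* of $x\in\mathbb R^{n_1}$ is

$$y(x,S)=\Big(c,\ \frac{x-Kc}{\eta}\Big),\qquad c=\arg\min_{c'}\Big\{|c'|^2+\frac{|\mathcal P_S(x-Kc')|^2}{q\eta^2}\Big\}. \tag{2}$$

It is linear in $x$ and minimizes $y^\top D_Sy$ subject to $Fy=x$. The vector $D_{S'}^{1/2}y(x,S)$ depends only on the entries of $x$ in $S\cup S'$.

To query a batch $J$ of nodes, the server sends each $j\in J$ independent vectors $g_{j1},g_{j2}\sim\mathcal N(0,I_d)$. It receives bits $\xi_j\in\{\pm1\}$ and forms

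$$\widehat H=\frac Rm\sum_{j\in J}X_j,\qquad X_j=\xi_j\,D_{j1}^{1/2}g_{j1}g_{j2}^\top D_{j2}^{1/2}. \tag{3}$$

**Algorithm 1 (at the server).**

1. Assign each node independently and uniformly to one of $2T$ batches. Set $K=0$ and $\eta=L$.
2. Repeat $T$ times:
   - (a) Broadcast $(K,\eta)$. Query two unused batches to obtain $\widehat H_1$ and $\widehat H_2$.
   - (b) Find a symmetric $H'\succeq0$ with $\|H'-\widehat H_1\|\le2\gamma$ and $H'_{ii}\le20\nu/n_1$ for all $i>r$. Abort if there is none.
   - (c) Let $\Lambda$ be the diagonal matrix of the eigenvalues of $H'$ above $4\gamma$, and let $W$ hold their orthonormal eigenvectors.
   - (d) Set $Z=\widehat H_2W\Lambda^{-1/2}$ and $\widetilde K=[\sqrt2FZ,\ K/4]$.
   - (e) Replace $(K,\eta)$ by $(\widetilde KO,\ \eta/2)$, where $O$ holds the top $r$ right singular vectors of $\widetilde K$.
3. Broadcast the final $(K,\eta)$.

**Algorithm 2 (at node $j$).**

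1. When queried, compute $a_\ell=D_{j\ell}^{1/2}\,y(M_j,\Omega_j^0)$ for $\ell=1,2$. Upload one random sign $\xi_j$ with mean
$$\tanh(\epsilon/2)\,\min\{1,|a_1||a_2|/\rho\}\ \mathrm{sgn}\langle g_{j1},a_1\rangle\ \mathrm{sgn}\langle g_{j2},a_2\rangle .$$
2. On receiving the final $(K,\eta)$, compute $c$ from (2) with $x=M_j$ and $S=\Omega_j^3$. Output $\widehat M_j=Kc$.

Each round uses one semidefinite feasibility problem and standard linear algebra. We count arithmetic operations on real numbers.

## 4 Privacy and Exact Recovery Hold Together

**Overview.** We define an invariant for $(K,\eta)$. Lemma 1 shows that it keeps the lifts short. Lemma 2 shows that one batch estimates their second moment. Lemma 3 shows that the update restores the invariant at half the scale. The proofs are in Appx. B.

In this section $M\in\mathcal M$ has column norms at most $L$. For a sufficiently large absolute constant $C_0$, we assume

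$$p\ge\frac{C_0\,\nu\ln n_2}{n_1}, \tag{4}$$

$$n_2\ge\frac{C_0\,\mu_0^2r^2n_1}{\epsilon^2}\,\ln\frac{2\mu_0r}{\alpha}. \tag{5}$$

### 4.1 An Invariant for the Public Key

Put $A=U\Sigma/\sqrt{n_2}$ and $v_j=\sqrt{n_2}\,V^\top e_j$. Then

$$M_j=Av_j,\qquad |v_j|^2\le\mu_0r,\qquad \frac1{n_2}\sum_jv_jv_j^\top=I,\qquad AA^\top\preceq L^2I .$$

For a matrix $X$ with $n_1$ or $d$ rows, define

$$\|X\|_\flat=\max\Big\{\|X\|,\ \sqrt{n_1/\nu}\ \max_i|e_i^\top X|\Big\},$$

where $i$ ranges over the last $n_1$ rows. This norm satisfies $\|XX'\|_\flat\le\|X\|_\flat\|X'\|$.

**Definition 4.** The pair $(K,\eta)$ is *valid* if

1. $AA^\top\preceq KK^\top+\eta^2I$, and
2. $K=K_0+E$ with $\mathcal S(K_0)\subseteq\mathcal S(M)$ and $\|E\|_\flat\le\eta$.

**Interpretation.** The key covers the data down to scale $\eta$, and its deviation from the true subspace is spread evenly over the rows. Directions weaker than $\eta$ need not have been found yet. This is why no condition number appears.

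Let $\mathcal Y=\{y:Fy\in\mathcal S(M)\}$, a subspace of dimension at most $2r$. Call a set $S$ *good* if $\frac12|y|^2\le y^\top D_Sy\le\frac32|y|^2$ for all $y\in\mathcal Y$. Define the matrix $Y_S$ by $y(Av,S)=Y_Sv$.

**Lemma 1.** *Let $(K,\eta)$ be valid.*

1. *Every matrix $X$ with columns in $\mathcal Y$ has $\|X\|_\flat\le\sqrt6\,\|X\|$.*
2. *A set $S\sim\mathrm{Ber}(q)$ is good with probability at least $1-n_2^{-10}$. For good $S$, $\|Y_S\|^2\le3$.*
3. *The matrix $H=\mathbb E[Y_SY_S^\top\mid S\text{ good}]$ has columns in $\mathcal Y$. It satisfies $FHF^\top=AA^\top$ and $H_{ii}\le18\nu/n_1$ for $i>r$.*

### 4.2 One Round Halves the Scale

Call a batch $J$ *balanced* if $|J|\le2m$ and $\Gamma_J=\frac1m\sum_{j\in J}v_jv_j^\top$ satisfies $\|\Gamma_J-I\|\le\gamma/16$.

**Lemma 2.** *Fix a valid pair and a balanced batch. Fix also a matrix $W$, possibly empty, with at most $2r$ orthonormal columns and $\|W\|_\flat^2\le1280$. With probability at least $1-n_2^{-3}$,*

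$$\|\widehat H-H\|\le\gamma\qquad\text{and}\qquad\|(\widehat H-H)W\|_\flat\le\gamma .$$

**Lemma 3.** *Let $(K,\eta)$ be valid and $\|\widehat H_1-H\|\le\gamma$. Then step (b) is feasible, and the matrix $W$ of step (c) meets the conditions of Lemma 2. If also $\|(\widehat H_2-H)W\|_\flat\le\gamma$, the updated pair is valid.*

### 4.3 Number of Nodes for Exact Recovery

**Theorem 1.** *Algorithms 1 and 2 are $\epsilon$-locally private on all inputs. If $M\in\mathcal M$ has column norms at most $L$, and (4) and (5) hold, then with probability at least $1-1/n_2$,*

$$\max_j|\widehat M_j-M_j|\le\alpha L .$$

The outputs of the other nodes are functions of the transcript and their own data. Hence the scheme is also jointly private in the sense of [1], even when the server colludes with all other nodes.

Taking $L=2^B\sqrt{n_1}$ and $\alpha=1/(3L)$, and rounding the outputs, gives the following.

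**Corollary 1.** *Under (4), every $M\in\mathcal M_B$ is recovered exactly with probability at least $1-1/n_2$, provided $n_2\ge C_1\mu_0^2r^2n_1(B+\ln n_1)/\epsilon^2$ for an absolute constant $C_1$.*

**Proposition 1 (Extensions).**

1. *If the right side of (5) is multiplied by $16/p^2$, Theorem 1 holds for a variant in which $\Omega$ is not published and local privacy covers both $\Omega_j$ and the observed values.*
2. *Suppose the nodes observe entries of $M+N$, where $N$ is fixed and $\max_{ij}|N_{ij}|\le c_0\alpha L/\sqrt{\mu_0rn_1}$ for a small absolute constant $c_0$. Then Theorem 1 holds with error $2\alpha L$.*

## 5 The Price Is Optimal

**Overview.** We compare the real transcript with one produced by nodes that resample their inputs from $k$ ghost samples. Theorem 2 shows that the two differ by only $O(\epsilon^2/k)$ nats per node. Yet $r/10$ ghost columns leave most of the $rn_1B$ bits of the subspace undetermined. Theorem 3 combines these facts. The proofs are in Appx. C.

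### 5.1 A Ghost-Sample Inequality

Let $[x]$ denote the point mass at $x$. Let $\mathsf T(P)$ be the law of the transcript when the columns are drawn independently from $P$.

**Theorem 2.** *Let $P=(1-\beta)[0]+\beta P_1$, where $0<\beta<1$ and $P_1$ has finite support. Suppose (1) holds for all inputs in $(\operatorname{supp}P)^{n_2}$ that differ in one column. Let $x_0=0$, draw $x_1,\dots,x_k$ independently from $P_1$ with $k\ge0$, and for $0<\tau<1$ put*

$$Q=(1-\beta)[0]+\frac{\beta}{k+1}\sum_{l=0}^k[x_l],\qquad Q^\tau=(1-\tau)Q+\tau P .$$

*Then, for any number of rounds,*

$$\mathbb E\,\mathrm{KL}\big(\mathsf T(P)\,\big\|\,\mathsf T(Q^\tau)\big)\le n_2\Big(\frac{12\beta^2\epsilon^2}{k+1}+19\,\delta\ln\frac e\tau\Big).$$

**Interpretation.** The inequality makes no use of low rank. It needs privacy only between inputs in the support of one population. For a population inside a subspace, this is exactly what Definition 3 provides.

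### 5.2 Matching Lower Bound

**Theorem 3.** *Let $\mu_0\ge6$, $n_1\ge C_0\mu_0r\ln n_2$, $p\le1/2$ and $\delta\le1/(200n_2)$. Let $B\ge24\log_2(2r)$ be an integer. If a subspace-aware $(\epsilon,\delta)$-private protocol recovers every $M\in\mathcal M_B$ exactly with probability at least $2/3$, then*

$$n_2\ge\frac{\mu_0^2r^2n_1B}{19200\,\epsilon^2}.$$

Some restriction on $\delta$ is needed, because publishing one's data with probability $\delta$ is $(0,\delta)$-private.

Let $\alpha^*$ be the infimum of those $\alpha$ for which a private protocol achieves $\max_j|\widehat M_j-M_j|\le\alpha L$ with probability at least $2/3$, for every $M\in\mathcal M$ with column norms at most $L$. It does not depend on $L$.

**Corollary 2.** *Assume (4), $p\le1/2$, $\mu_0\ge6$ and $\delta\le1/(200n_2)$. Under either Definition 2 or Definition 3:*

1. *For $B\ge24\log_2n_1$, order $\mu_0^2r^2n_1B/\epsilon^2$ nodes are necessary and sufficient for exact recovery of $\mathcal M_B$.*
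2. *If $\chi=\epsilon^2n_2/(\mu_0^2r^2n_1)$ exceeds a large absolute constant times $\ln n_1$, then $\alpha^*=e^{-\Theta(\chi)}$.*

## 6 Conclusion and Future Work

Exact recovery and differential privacy are compatible with an untrusted server. The price is $\Theta(\mu_0^2r^2n_1/\epsilon^2)$ nodes per bit of precision. Longer messages, repeated participation and the relaxation to subspace-aware privacy improve it by at most a constant factor.

The lower bound concerns information-theoretic privacy with all messages visible to the server. It does not cover cryptographic emulation of a trusted party. We have not optimized the constants. The optimal dependence on $p$ when positions are hidden, and the regime $\epsilon\gg1$, are not settled here.

## References

[1] X.-Y. Liu, Z. Li, X. Wang. Homomorphic matrix completion. NeurIPS, 2022.

[2] E. Candès, T. Tao. The power of convex relaxation: near-optimal matrix completion. IEEE Trans. Inf. Theory, 2010.

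[3] Y. Chen. Incoherence-optimal matrix completion. IEEE Trans. Inf. Theory, 2015.

[4] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[5] P. Jain, O. Thakkar, A. Thakurta. Differentially private matrix completion revisited. ICML, 2018.

[6] S. Chien, P. Jain, W. Krichene, S. Rendle, S. Song, A. Thakurta, L. Zhang. Private alternating least squares: practical private matrix completion with tighter rates. ICML, 2021.

[7] V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS, 2021.

[8] S. Banerjee, N. Hegde, L. Massoulié. The price of privacy in untrusted recommendation engines. arXiv:1207.3269.

[9] J. Upadhyay. The price of differential privacy for low-rank factorization. arXiv:1604.01429.

[10] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.

[11] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

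[12] M. Hardt, M. Wootters. Fast matrix completion without the condition number. COLT, 2014.

[13] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[14] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[15] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

[16] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[17] A. Cohen, R. D'Oliveira, A. Sprintson. Low-rank masking for single-server matrix multiplication. arXiv:2609.18876.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[19] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

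[20] T. T. Cai, R. Han, A. Zhang. On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. Electron. J. Probab., 2022.

[21] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

## A Preliminaries

**Fact 1 (Consequence of matrix Bernstein [18]).** Let $X_i\succeq0$ be independent $k\times k$ matrices with $\|X_i\|\le\lambda$ and $\sum_i\mathbb EX_i\preceq I$. For $0<t\le1$,

$$\mathbb P\Big[\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|>t\Big]\le2k\,e^{-t^2/(3\lambda)}.$$

**Fact 2 (Symmetrization [19, Lemma 2.3.7]).** Let $X_j$ be independent vectors in a finite-dimensional normed space, and let $\varepsilon_j$ be independent uniform signs. Suppose every linear functional of norm one has variance at most $t^2/8$ on $\sum_jX_j$. Then

$$\mathbb P\Big[\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|>t\Big]\le4\,\mathbb P\Big[\Big\|\sum_j\varepsilon_jX_j\Big\|>t/4\Big].$$

**Fact 3 ([20]).** Let $G$ have $k$ rows and independent entries $G_{ij}\sim\mathcal N(0,\sigma_{ij}^2)$. Put $\sigma_C^2=\max_j\sum_i\sigma_{ij}^2$, $\sigma_R^2=\max_i\sum_j\sigma_{ij}^2$ and $\sigma_*=\max_{ij}\sigma_{ij}$. Then

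$$\mathbb E\|GG^\top-\mathbb EGG^\top\|=O\big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sigma_*\sqrt{\ln k}+\sigma_*^2\ln k\big).$$

**Fact 4 (Gaussian concentration [21]).** Let $g\sim\mathcal N(0,I_k)$ and let $\mathcal A$ be a set with $\mathbb P[g\in\mathcal A]\ge1/2$. Each of the events $\mathrm{dist}(g,\mathcal A)>s$ and $|g|>\sqrt k+s$ has probability at most $e^{-s^2/2}$.

## B Proofs for Section 4

Conditions (4) and (5) imply $\mu_0r\le n_1\le m$ and $1/q\le n_1/\ln n_2$. They also make $n_2$ larger than any given constant when $C_0$ is large.

Let $W$ have at most $2r$ orthonormal columns and $\|W\|_\flat^2\le1280$, and let $w_i^\top$ be its last $n_1$ rows. Apply Fact 1 to $X_i=\mathbf 1[i\in S]\,w_iw_i^\top/q$, with $\lambda=1280\nu/(qn_1)$. By (4), for $S\sim\mathrm{Ber}(q)$,

$$\mathbb P\big[\|W^\top D_SW-I\|>1/2\big]\le n_2^{-10}. \tag{6}$$

### B.1 Proof of Lemma 1

Let $y=(c,w)\in\mathcal Y$. The vector $u=w+Ec/\eta=(Fy-K_0c)/\eta$ lies in $\mathcal S(M)$, and $|u|\le|w|+|c|\le\sqrt2|y|$. Incoherence gives $|u_i|\le\sqrt{\nu/n_1}\,|u|$. Hence

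$$|w_i|\le|u_i|+|(Ec)_i|/\eta\le(\sqrt2+1)\sqrt{\nu/n_1}\,|y|\le\sqrt{6\nu/n_1}\,|y| .$$

This proves part 1.

Applying (6) to an orthonormal basis of $\mathcal Y$ gives the probability in part 2. Since $AA^\top\preceq FF^\top$, we can write $A=FY_*$ with $\|Y_*\|\le1$. Both $Y_Sv$ and $Y_*v$ solve $Fy=Av$, so both lie in $\mathcal Y$. For good $S$, minimality of the lift gives

$$|Y_Sv|^2\le2(Y_Sv)^\top D_SY_Sv\le2(Y_*v)^\top D_SY_*v\le3|v|^2 .$$

Finally, $FY_S=A$ gives $FHF^\top=AA^\top$. The matrix $H$ is at most three times the orthogonal projector onto $\mathcal Y$. The last $n_1$ diagonal entries of this projector are at most $6\nu/n_1$. ∎

### B.2 Proof of Lemma 2

**The mean.** We use $\mathbb E[g\,\mathrm{sgn}\langle g,a\rangle]=\sqrt{2/\pi}\,a/|a|$. With $y_j=y(M_j,\Omega_j^0)$, it gives

$$R\,\mathbb E[X_j\mid\Omega_j^0,\Omega_j^1,\Omega_j^2]=\min\Big\{1,\frac{\rho}{|a_1||a_2|}\Big\}\,D_{j1}y_jy_j^\top D_{j2}. \tag{7}$$

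If the three sets are good, then $|a_1||a_2|\le\frac32\cdot3\mu_0r<\rho$. So, except with probability $3n_2^{-10}$, (7) equals

$$\mathbf 1[\Omega_j^0\text{ good}]\,D_{j1}y_jy_j^\top D_{j2}.$$

Both matrices always have norm at most $\rho/q^2\le5n_1^3$. The matrices $D_{j1}$, $D_{j2}$ and the vector $y_j$ are independent, and $\mathbb ED_{j\ell}=I$. Therefore

$$\big\|\mathbb E\widehat H-\mathbb E[Y_S\Gamma_JY_S^\top\mid S\text{ good}]\big\|=O(n_2^{-7}).$$

By Lemma 1, balance, and $\|\cdot\|_\flat\le\sqrt{n_1}\|\cdot\|$,

$$\|\mathbb E\widehat H-H\|_\flat\le3\sqrt6\,\gamma/16+O(n_2^{-6})\le0.47\gamma. \tag{8}$$

**The symmetrized sum.** Let $G_\ell$ have columns $D_{j\ell}^{1/2}g_{j\ell}$ for $j\in J$, and let $G$ be $G_1$ stacked on $G_2$. The signs $\varepsilon_j\xi_j$ are uniform and independent of $G$. Hence $\sum_j\varepsilon_jX_j$ has the law of $G_1G_2^\top$.

By Chernoff's bound and (6), the following hold with probability $1-O(n_2^{-9})$, for $\ell=1,2$:

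- each $\Omega_j^\ell$ has at most $2qn_1$ elements;
- each row index belongs to at most $4qm$ of the sets $\Omega_j^\ell$, $j\in J$;
- $W^\top D_{j2}W\preceq\frac32I$ for all $j\in J$.

Condition on such sets. Then $G$ has independent Gaussian entries with $\sigma_C^2\le6n_1$, $\sigma_R^2\le4m$ and $\sigma_*^2\le n_1/\ln n_2$. Fact 3 gives $\mathbb E\|GG^\top-\mathbb EGG^\top\|=O(\sqrt{mn_1})$. The matrix $\mathbb EGG^\top$ is diagonal with norm at most $4m$. By Markov's inequality, with probability at least $1/2$,

$$\|G_1G_2^\top\|=O(\sqrt{mn_1}),\qquad\|G\|=O(\sqrt m). \tag{9}$$

Apply Fact 4 with $s=\sqrt{10\ln n_2}$. With probability at least $1-n_2^{-5}$, the matrix $G$ is within Frobenius distance $\sigma_*s\le\sqrt{10n_1}$ of a matrix satisfying (9). Expanding the product shows that $G$ then satisfies (9) with larger constants.

Now condition also on $G_1$, with $\|G_1\|=O(\sqrt m)$. The row $e_i^\top G_1G_2^\top W$ is a centered Gaussian vector of dimension at most $2r$, with covariance

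$$\sum_j(G_1)_{ij}^2\,W^\top D_{j2}W\preceq O(m)\,I .$$

By Fact 4 its norm is $O(\sqrt{m\nu})$, except with probability $n_2^{-5}$.

**The fluctuation.** For every matrix $\Phi$, we have $\mathbb E\langle X_j,\Phi\rangle^2=\|\Phi\|_F^2$. So the variances in Fact 2 are at most $2m$, both for the spectral norm of $\sum_jX_j$ and for the Euclidean norm of each row of $\sum_jX_jW$. Apply Fact 2 to each of these and take a union bound. With probability $1-O(n_2^{-4})$,

$$\max\big\{\|\widehat H-\mathbb E\widehat H\|,\ \|(\widehat H-\mathbb E\widehat H)W\|_\flat\big\}=O\big(R\sqrt{n_1/m}\big).$$

By (5) this is at most $\gamma/2$. Together with (8), this proves the lemma. ∎

### B.3 Proof of Lemma 3

By Lemma 1, $H$ is feasible in step (b). So is every symmetric matrix within spectral distance $s$ of $H+sI$, where $s=\min\{\gamma/2,\nu/n_1\}$. Thus a feasible point can be found in polynomial time.

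Any feasible $H'$ has $\|H'-H\|\le3\gamma$. Since $H$ has rank at most $2r$, Weyl's inequality shows that $W$ has at most $2r$ columns. From $4\gamma WW^\top\preceq H'$ we get $\|W\|_\flat^2\le20/(4\gamma)=1280$.

**Covering the data.** We have

$$\|Z-W\Lambda^{1/2}\|=\|(\widehat H_2-H')W\Lambda^{-1/2}\|\le4\gamma/\sqrt{4\gamma}=2\sqrt\gamma .$$

Hence $W\Lambda W^\top\preceq2ZZ^\top+8\gamma I$, and

$$H\preceq H'+3\gamma I\preceq W\Lambda W^\top+7\gamma I\preceq2ZZ^\top+I/16 .$$

Multiplying by $F$ on the left and $F^\top$ on the right gives

$$AA^\top\preceq\widetilde K\widetilde K^\top+\eta^2I/16. \tag{10}$$

**Staying near the subspace.** Write $Z=HW\Lambda^{-1/2}+\Delta$, so that $\|\Delta\|_\flat\le\gamma/\sqrt{4\gamma}=1/32$. Let $\Delta_c$ be the first $r$ rows of $\Delta$ and $\Delta_w$ the remaining rows. Then

$$FZ=\big(FHW\Lambda^{-1/2}+K_0\Delta_c\big)+\big(E\Delta_c+\eta\Delta_w\big).$$

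The first bracket has columns in $\mathcal S(M)$, and the second has $\flat$-norm at most $\eta/16$. So $\widetilde K=\widetilde K_0+\widetilde E$, with $\mathcal S(\widetilde K_0)\subseteq\mathcal S(M)$ and

$$\|\widetilde E\|_\flat\le\sqrt2\,\eta/16+\eta/4\le3\eta/8 .$$

**Truncating.** Since $\|\widetilde EO\|_\flat\le\eta/2$, the pair $(\widetilde KO,\eta/2)$ satisfies the second condition of validity. The matrix $\widetilde K_0$ has rank at most $r$, so the $(r+1)$-th singular value of $\widetilde K$ is at most $3\eta/8$. With (10),

$$AA^\top\preceq(\widetilde KO)(\widetilde KO)^\top+\Big(\frac9{64}+\frac1{16}\Big)\eta^2I .$$

Since $13/64<1/4$, the first condition holds as well. ∎

### B.4 Proof of Theorem 1

**Privacy.** Only the bit $\xi_j$ is computed from $M_j$. Whatever the input and the history, each of its two values has probability between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$. Changing $M_j$ therefore changes the density of the transcript by a factor of at most $e^\epsilon$.

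**Accuracy.** Apply Fact 1 to $\mathbf 1[j\in J]\,v_jv_j^\top/m$, and Chernoff's bound to $|J|$. Since $m\ge n_1\ge C_0\mu_0r\ln n_2$, all batches are balanced except with probability $n_2^{-2}$. Fix such a partition.

The initial pair $(0,L)$ is valid. The sets and coins of an unused batch are independent of the current pair. Those of the second batch in a round are also independent of $W$. By Lemmas 2 and 3, the final pair is valid except with probability $2Tn_2^{-3}\le n_2^{-2}$.

The sets $\Omega_j^3$ are independent of the final pair, so all of them are good except with probability $n_2^{-9}$. Lemma 1 then gives

$$|M_j-\widehat M_j|\le\eta\,|y(M_j,\Omega_j^3)|\le2^{-T}L\sqrt{3\mu_0r}\le\alpha L .\qquad∎$$

### B.5 Proof of Proposition 1

**Part 1.** Each node splits $\Omega_j$ privately, uses $a_\ell=D_{j\ell}y_j$, and replaces $\rho$ by $\rho/q$. The server uses $X_j=\xi_jg_{j1}g_{j2}^\top$ and replaces $R$ by $R/q$.

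Since $|D_Sy|^2\le y^\top D_Sy/q$, the proof of (8) is unchanged. The matrices $G_\ell$ are now standard Gaussian and obey the same bounds. The fluctuation becomes $O(Rq^{-1}\sqrt{n_1/m})$, which the factor $16/p^2\ge q^{-2}$ compensates. The privacy argument is unchanged.

**Part 2.** Add $|S|\le2qn_1$ to the definition of a good set. A set then fails to be good with probability at most $2n_2^{-10}$. At every scale used, $\theta=\sqrt{n_1}\max_{ij}|N_{ij}|/\eta$ is at most $4c_0$.

The noise adds $y'=y(N_j,S)$ to the lift. Put $z=(0,N_j/\eta)$. Then $F(y'-z)=0$, so $y'-z\in\mathcal Y$. For good $S$, minimality gives $y'^\top D_Sy'\le z^\top D_Sz\le2\theta^2$, and hence $|y'-z|\le4\theta$. It follows that $\|y'\|_\flat\le11\theta$, and that $|D_{S'}^{1/2}y'|\le7\theta$ for good $S'$. For small $c_0$ we therefore still have $|a_1||a_2|\le\rho$ on good sets.

The main term of $\mathbb E\widehat H$ gains the batch averages of $y'y^\top$, $yy'^\top$ and $y'y'^\top$, in expectation over good sets. By Cauchy–Schwarz, the same average of $|\langle y,u\rangle|$ is at most $3$ for each unit vector $u$. So the first term has $\flat$-norm $O(\theta)$. The second is its transpose and has columns in $\mathcal Y$, so it too has $\flat$-norm $O(\theta)$. The third has $\flat$-norm $O(\theta^2)$.

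Thus (8) holds with $\gamma/2$ on the right, which suffices for Lemma 2. The final error increases by at most $\eta|y'-z|\le4\theta\eta\le\alpha L$. ∎

## C Proofs for Section 5

Each message depends only on the earlier transcript and on the speaker's input and coins. So, on any finite set of inputs, the transcript has a density of the form

$$\prod_{j=1}^{n_2}f_j(M_j,\Pi) \tag{11}$$

with respect to a measure that does not depend on the inputs.

For the same reason, the nodes' coins are conditionally independent given the inputs and $\Pi$. The conditional law of node $j$'s coins depends only on $\Pi$ and $\mathcal P_{\Omega_j}M_j$. We may redraw these coins at the end, using independent randomness appended to $\Pi$. This affects neither privacy nor accuracy. We therefore assume that $\widehat M_j$ is a function of $\Pi$ and $\mathcal P_{\Omega_j}M_j$.

### C.1 Proof of Theorem 2

All expectations are taken with $\Pi\sim\mathsf T(P)$ independent of the ghost samples. Write $P\phi=\sum_xP(x)\phi(x)$. For $x\in\operatorname{supp}P$, let

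$$\phi_j(x)=\frac{f_j(x,\Pi)}{Pf_j(\cdot,\Pi)} .$$

This is the density, relative to $\mathsf T(P)$, of the transcript when node $j$ holds $x$ and the other columns are drawn from $P$. Thus $\mathbb E\phi_j(x)=1$ and $P\phi_j=1$.

By (11), the density of $\mathsf T(Q^\tau)$ relative to $\mathsf T(P)$ is $\prod_jQ^\tau\phi_j$. Each factor has mean one. With $\psi(t)=t-1-\ln t$, we obtain

$$\mathbb E\,\mathrm{KL}\big(\mathsf T(P)\,\|\,\mathsf T(Q^\tau)\big)=\sum_j\mathbb E\,\psi(Q^\tau\phi_j). \tag{12}$$

Fix $j$ and drop it from the notation.

**Clipping.** Averaging (1) over the inputs shows that the transcript laws with densities $\phi(x)$ and $1$ satisfy (1) in both directions. Testing the events $\{\phi(x)>e^\epsilon\}$ and $\{\phi(x)<e^{-\epsilon}\}$ gives

$$\mathbb E(\phi(x)-e^\epsilon)_+\le\delta,\qquad \mathbb E(e^{-\epsilon}-\phi(x))_+\le\delta .$$

Let $\bar\phi$ be $\phi$ clipped to $[e^{-\epsilon},e^\epsilon]$. Then

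$$\mathbb E|\phi(x)-\bar\phi(x)|\le2\delta\qquad\text{for every }x\in\operatorname{supp}P. \tag{13}$$

**Averaging over the ghosts.** We have

$$Q\bar\phi-P\bar\phi=\frac{\beta}{k+1}\sum_{l=0}^k\big(\bar\phi(x_l)-P_1\bar\phi\big).$$

Given $\Pi$, the term $l=0$ is constant, and the other terms are independent and centered. All cross terms in the expected square therefore vanish. Each squared term is at most $(2\sinh\epsilon)^2\le6\epsilon^2$. Hence

$$\mathbb E(Q\bar\phi-P\bar\phi)^2\le\frac{6\beta^2\epsilon^2}{k+1}.$$

Moreover, $|P\bar\phi-1|$ is at most $2$ and has mean at most $2\delta$ by (13). So

$$\mathbb E(Q\bar\phi-1)^2\le\frac{12\beta^2\epsilon^2}{k+1}+8\delta. \tag{14}$$

**Removing the clipping.** For $s\in[1/e,e]$ and $t\ge\tau$, we claim that

$$\psi(t)\le(s-1)^2+2e\ln(e/\tau)\,|t-s|. \tag{15}$$

Indeed, $\psi(s)\le(s-1)^2$ on this interval. If $t\ge s$, then $\psi(t)-\psi(s)\le t-s$. If $t<s$, then $\psi(t)-\psi(s)\le\ln(s/t)$. When $t\ge s/2$, this is at most $2e(s-t)$. When $t<s/2$, it is at most $\ln(e/\tau)$, while $s-t\ge1/(2e)$. This proves (15).

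Apply (15) with $t=(1-\tau)Q\phi+\tau$ and $s=(1-\tau)Q\bar\phi+\tau$. By (13) and (14),

$$\mathbb E\,\psi(Q^\tau\phi)\le\frac{12\beta^2\epsilon^2}{k+1}+8\delta+4e\,\delta\ln\frac e\tau .$$

Since $8+4e<19$, summing in (12) proves the theorem. ∎

### C.2 Proof of Theorem 3

**The hard instance.** Put $b=\lfloor2^B/r\rfloor$ and $\beta=2/\mu_0$. Draw $\Theta$ uniformly from $\{-b,\dots,b\}^{n_1\times r}$. Independently for each $j$, let $s_j=0$ with probability $1-\beta$, and otherwise let $s_j$ be uniform in $\{\pm1\}^r$. Set $M_j=\Theta s_j$. The entries of $M$ are integers in $[-2^B,2^B]$.

The entries of $\Theta$ have variance at least $b^2/3$. By Fact 1 and Hoeffding's inequality, we have

$$\Theta^\top\Theta\succeq\frac{n_1b^2}{6}I,\qquad\sum_js_js_j^\top\succeq\frac{\beta n_2}{2}I,\qquad\max_j|\Omega_j|\le0.6\,n_1, \tag{16}$$

except with probability at most

$$2re^{-n_1/(36r)}+2re^{-n_2/(6\mu_0r)}+n_2e^{-n_1/50}\le1/6 .$$

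Under (16), $|U^\top e_i|^2\le6r/n_1$ and $|V^\top e_j|^2\le2r/(\beta n_2)=\mu_0r/n_2$. Thus $M\in\mathcal M_B$. With probability at least $1/2$, (16) holds and recovery is exact.

**A short list containing $\Theta$.** Given $\Pi$, build a list $\mathcal L(\Pi)$ by enumerating:

- $r$ nodes, each with at most $0.6n_1$ observed positions;
- integer values in $[-2^B,2^B]$ for their observed entries;
- an invertible $r\times r$ sign matrix.

For each choice, compute the outputs of these nodes, and multiply the resulting $n_1\times r$ matrix by the inverse of the sign matrix. Then

$$\log_2|\mathcal L(\Pi)|\le r\log_2n_2+0.6rn_1(B+2)+r^2\le0.6rn_1(B+2)+rn_1 .$$

Under (16), some $r$ of the vectors $s_j$ are linearly independent. If recovery is exact, the true choice for these nodes produces $\Theta$. Hence

$$\mathbb P[\Theta\in\mathcal L(\Pi)]\ge1/2. \tag{17}$$

**The ghost experiment.** Given $\Theta$, let $P_1$ be the law of $\Theta s$ for uniform $s\in\{\pm1\}^r$. Define $P$ and $Q$ as in Theorem 2, with $k=\lfloor r/10\rfloor$. The real transcript has conditional law $\mathsf T(P)$. The support of $P$ lies in $\mathcal S(\Theta)$, so Definition 3 supplies the hypothesis of Theorem 2.

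Suppose instead that $\Pi\sim\mathsf T(Q)$. Then $\Pi$ depends on $\Theta$ only through the tuple $x=(x_1,\dots,x_k)$, which takes at most $2^{kn_1(B+2)}$ values. Bounding $\mathbb P[x\mid\Theta]$ by one gives

$$\mathbb P[\Theta\in\mathcal L(\Pi)]\le\frac{1}{(2b+1)^{rn_1}}\sum_x\mathbb E\big[|\mathcal L(\Pi)|\ \big|\ x\big]\le2^{\,rn_1(0.7(B+2)+1-B+\log_2r)} .$$

Here we used $2b+1\ge2^B/r$. Since $B\ge24\log_2(2r)$, the right side is at most $2^{-h}$, where $h=rn_1B/5$.

Take $\tau=2^{-h}/n_2$. Replacing $Q$ by $Q^\tau$ changes the law of the inputs by at most $n_2\tau$ in total variation. So, when $\Pi\sim\mathsf T(Q^\tau)$,

$$\mathbb P[\Theta\in\mathcal L(\Pi)]\le2^{1-h}. \tag{18}$$

**Comparing the experiments.** The pair $(\Theta,x)$ has the same law in both experiments. The divergence between the two joint laws of $(\Theta,x,\Pi)$ is therefore the expected conditional divergence. By (17), (18) and data processing,

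$$\mathbb E\,\mathrm{KL}\big(\mathsf T(P)\,\|\,\mathsf T(Q^\tau)\big)\ge\tfrac12(h-1)\ln2-\ln2\ge h/4 .$$

On the other hand, $k+1\ge r/10$ and $\ln(e/\tau)=1+h\ln2+\ln n_2\le h$. Theorem 2 bounds the same quantity by

$$\frac{480\,n_2\epsilon^2}{\mu_0^2r}+\frac{19}{200}\,h .$$

Thus $480n_2\epsilon^2/(\mu_0^2r)\ge h/8=rn_1B/40$, which is the claim. ∎

### C.3 Proof of Corollary 2

Condition (4) implies $n_1\ge C_0\mu_0r\ln n_2$. Part 1 then follows from Corollary 1 and Theorem 3.

For part 2, Theorem 1 gives $\alpha^*\le2\mu_0r\,e^{-\chi/C_0}=e^{-\Omega(\chi)}$. Conversely, take $B=\lceil20000\chi\rceil$ and $L=2^B\sqrt{n_1}$. If $\alpha^*L<1/2$, rounding would recover $\mathcal M_B$ exactly, contradicting Theorem 3. Hence $\alpha^*\ge2^{-B-1}/\sqrt{n_1}=e^{-O(\chi)}$. ∎
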